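\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{apptheorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lip}{\mathrm{Lip}_h^{L,\varepsilon}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\fg}{\mathrm{FGSM}}
\newcommand{\Bin}{B_{\mathrm{in}}}
\newcommand{\Bout}{B_{\mathrm{out}}}
\newcommand{\one}{\mathbf{1}}

\title{Short Proofs of Adversarial Generalization\\ for an Unfolded ADMM Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ADMM-DAD is an unfolding network for compressed sensing whose $L$ layers share a learnable
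$N\times n$ matrix. Kouni (NeurIPS 2025) states a bound of order about $\sqrt{NnL/s}$ on its
adversarial generalization error for $s$ samples. That error is defined with worst-case
perturbations and then rewritten with the fast gradient sign method (FGSM). The two versions
differ, and we treat each in less than a page. For the worst-case error we prove the stated
bound and improve its depth dependence from $L$ to $\log L$. For the FGSM error we prove the
rate $\sqrt{NnL\log(NL)/s}$. This has one more logarithm than the stated bound, and a
counterexample shows that the logarithm is necessary: the FGSM version is false as printed.
Neither proof estimates how the attack varies with the parameters, and neither needs a lower
bound on the gradient of the loss.
\end{abstract}

\section{Introduction}

A deep unfolding network (DUN) \cite{lista} runs an optimization algorithm for a fixed number
of steps and learns the algorithm's parameters from data. In compressed sensing (CS), the task
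is to recover $x\in\R^n$ from $y=Ax+e\in\R^m$, $m<n$. The network ADMM-DAD \cite{admmdad} does
so with $L$ steps of ADMM, and learns a sparsifier $W\in\R^{N\times n}$.

The main theorem of Kouni \cite[Theorem 3]{kouni} concerns this network under attacks of
$l_2$-norm at most $\varepsilon$. It states that, with probability $1-\zeta$ over $s$ samples
and uniformly in $W$, the adversarial generalization error is
\begin{equation}\label{printed}
\mathcal{O}\left(\sqrt{\frac{Nn}{s}\log\left(\mathrm{e}\Big(1+
\frac{2\sqrt\beta\,\Lip}{\sqrt s\,\Bout}\Big)\right)}+\sqrt{\frac{\log(4/\zeta)}{s}}\right).
\tag{$\ast$}
\end{equation}
Here $\sqrt\beta$ bounds $\|W\|$, and $\Lip$ is an explicit quantity, exponential in $L$, which
we recall in Appendix~\ref{app:model}. The constant hidden in the proof depends only on the
bounds $\Bin,\Bout$ for signals and outputs. That proof is a long computation which follows a
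change of $W$ through the layers, their gradients, the normalized attack, and the layers again.

\textbf{Contributions in relation to earlier work.} We ask:
\begin{equation}\label{question}
\textit{Can one bound the error without tracking how the attack depends on $W$?}\tag{$\star$}
\end{equation}
The theorem of \cite{kouni} has two readings. The error it refers to, equation (5) there, is
defined by a maximum over all perturbations. Its hypothesis class uses the FGSM perturbation
\cite{fgsm}, which is put in place of the maximizer but need not be one. We answer
\eqref{question} for both.
\begin{itemize}
\item For the \emph{worst-case error}, we prove \eqref{printed} with $\Lip$ replaced by a smaller
quantity that is quadratic in $L$ (Theorem~\ref{thm:max}). The proof rests on the fact that a
layer is nonexpansive.
\item For the \emph{FGSM error}, we prove the rate $\sqrt{NnL\log(NL)/s}$
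(Theorem~\ref{thm:fgsm}). The proof counts sign patterns and estimates no matrix norms.
\item The second result is weaker than \eqref{printed} by a factor $\sqrt{\log(NL)}$. This cannot
be avoided: \eqref{printed} \emph{is false for the FGSM error}, and our rate is attained on a
family of instances (Theorem~\ref{thm:lower}). The upper bounds do not use this construction.
\end{itemize}

\section{Related work}

\textbf{Generalization of DUNs.} Behboodi, Rauhut and Schnoor \cite{brs} combine a Lipschitz
estimate in the parameters with Dudley's inequality. For unfolded ISTA, they use
nonexpansiveness to obtain logarithmic dependence on depth. Kouni and Panagakis \cite{dadgen}
apply the covering argument to ADMM-DAD without attacks, with a Lipschitz constant exponential
in $L$. Theorem~\ref{thm:max} follows the plan of \cite{brs}. It uses the classical description
of ADMM as a Douglas--Rachford iteration, which is nonexpansive \cite{lm,eb}.

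\textbf{Adversarial generalization.} Two worst-case losses can be compared at a common
perturbation; Xiao et al.\ \cite{xiao} use this to bound adversarial covering numbers, and so do
we. For gradient attacks, Farnia, Zhang and Tse \cite{farnia} use a perturbation analysis that
requires smooth activations. The same route is taken in \cite{kouni} for soft thresholding,
whose derivative jumps. Appendix C.2.4 there evaluates this derivative on the same branch for
two different parameter matrices. That step fails when a coordinate crosses the threshold,
because the attack can then jump.

\textbf{Sign patterns.} Counting polynomial sign patterns is a standard way to bound VC
dimension \cite{warren,gj}. We use the layer-by-layer partition of Bartlett, Maiorov and Meir
\cite{bmm,bhlm}, which Yang, Yang and Xiang \cite{yyx} apply to derivatives of ReLU networks.
Matrix inverses are treated as rational functions in \cite{so}. Our counterexample starts from
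bit extraction \cite{bmm,bhlm} with sawtooth maps \cite{telgarsky}. What we add is the treatment
of the normalized attack, and an embedding of bit extraction into ADMM with shared weights.
Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\caption{Each bound has the form $\sqrt{Nn\,\Psi/s}$. Only the dependence of $\Psi$ on $L$ and
$N$ is shown.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Attack & $\Psi$ & Gradient lower bound\\
\midrule
Stated in \cite{kouni} & FGSM in place of the maximizer & $L$ & assumed\\
Theorem~\ref{thm:max} & worst case & $\log L$ & not needed\\
Theorem~\ref{thm:fgsm} & FGSM & $L\log(NL)$ & not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and problem formulation}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The
letters $C,c$ denote positive absolute constants. Soft thresholding is
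$\mathcal S_\tau(z)=\operatorname{sign}(z)\max(|z|-\tau,0)$. We put
$\phi(z)=2\mathcal S_\tau(z)-z$ and apply it coordinatewise. It equals $z+2\tau$, $-z$, $z-2\tau$
on the three \emph{pieces} $(-\infty,-\tau)$, $[-\tau,\tau]$, $(\tau,\infty)$. In particular,
$\phi$ is $1$-Lipschitz and $\phi(0)=0$.

\textbf{The network.} Fix $A\in\R^{m\times n}$, $m<n\le N$, $L\ge2$ and $\rho,\lambda>0$. Let
$\tau=\lambda/\rho$ and
\[
R=A^TA+\rho W^TW,\qquad P=WR^{-1},\qquad E=\rho PW^T-\tfrac12I .
\]
Written in terms of its preactivations (see Appendix~\ref{app:model}), ADMM-DAD is
\begin{equation}\label{net}
p_0=0,\qquad p_{k+1}=\tfrac12p_k+E\phi(p_k)+PA^Ty,\qquad
h_W(y)=R^{-1}A^Ty+\rho P^T\phi(p_L).
\end{equation}

\begin{definition}[Parameter class]
For $0<\alpha\le\beta$, let $\F=\{W\in\R^{N\times n}:\alpha I\preceq W^TW\preceq\beta I\}$. Let
$\gamma$ be any upper bound for $\|R^{-1}\|$ on $\F$, and put $r=1+2\beta\gamma\rho$.
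\end{definition}

\begin{remark}
Bounding $\|R^{-1}\|$ is also the role of $\gamma$ in \cite{kouni}. Every
$\gamma\ge1/(\rho\alpha)$ is admissible. This includes the value $\rho/(\alpha-\rho\|A\|^2)$ used
there whenever it is positive and $\rho\ge1$. For small $\rho$, that value need not bound
$\|R^{-1}\|$.
\end{remark}

\textbf{Adversarial errors.} With $\Phi_k=\operatorname{diag}\phi'(p_k)$, the chain rule gives
the Jacobian $J$ of $h_W$ at $y$:
\begin{equation}\label{jac}
\dot p_0=0,\qquad \dot p_{k+1}=(\tfrac12I+E\Phi_k)\dot p_k+PA^T,\qquad
J=R^{-1}A^T+\rho P^T\Phi_L\dot p_L .
\end{equation}
The gradient of $\|h_W(y)-x\|^2$ in $y$ is $2g$, where $g=J^T(h_W(y)-x)$. The two losses are
\[
\ell^{\max}_W(x,y)=\max_{\|\delta\|\le\varepsilon}\|h_W(y+\delta)-x\|^2,\qquad
\ell^{\fg}_W(x,y)=\big\|h_W(y+\varepsilon g/\|g\|)-x\big\|^2,
\]
with $g/\|g\|:=0$ if $g=0$. Let $(x_i,y_i)_{i=1}^s$ be i.i.d.\ with law $\mathcal D$, and let $Y$
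have columns $y_i$. For either loss, the adversarial generalization error is
\[
\GE(W)=\Big|\frac1s\sum_{i=1}^s\ell_W(x_i,y_i)-\mathbb E_{\mathcal D}\,\ell_W(x,y)\Big| .
\]

\textbf{Assumptions.} As in \cite{kouni}, $y=Ax+e$ with $\|e\|\le\eta$, and:
\begin{itemize}
\item[(a)] Almost surely $\|x\|\le\Bin$, and $\|h_W(y+\delta)\|\le\Bout$ for all $W\in\F$, where
$\delta$ is the attack under consideration. So the loss lies in $[0,B^2]$, with $B=\Bin+\Bout$.
\item[(b)] $\mathcal S_\tau'(\pm\tau)=0$. Thus $\phi'$ is constant on each piece.
\item[(c)] $\|2g\|\ge\kappa>0$ for all $W\in\F$ and for the decoders of all depths $1,\dots,L$.
\end{itemize}
In \cite{kouni}, (a) is phrased ``with high probability'' and used as a sure bound on the loss.
Condition (c) is written there with the hidden state, whose dimension differs from that of $x$,
so we read it for the decoded output. Our upper bounds do not use (c).

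\section{Main results}\label{sec:main}

\begin{theorem}[Worst-case attacks]\label{thm:max}
Assume (a), and let
$\Lambda=\rho\sqrt\beta\,\gamma^2r^2L^2\|A\|\,(\|Y\|_F+\sqrt s\,\varepsilon)$. With probability
at least $1-\zeta$, every $W\in\F$ satisfies
\[
\GE^{\max}(W)\le CB^2\left(\sqrt{\frac{Nn}{s}\log\left(\mathrm e\Big(1+
\frac{2\sqrt\beta\,\Lambda}{\sqrt s\,\Bout}\Big)\right)}+\sqrt{\frac{\log(4/\zeta)}{s}}\right).
\]
Moreover $\Lambda\le\Lip$, so \eqref{printed} holds for the worst-case error.
\end{theorem}

\begin{theorem}[FGSM attacks]\label{thm:fgsm}
Assume (a) and (b). With probability at least $1-\zeta$, every $W\in\F$ satisfies
\[
\GE^{\fg}(W)\le CB^2\left(\sqrt{\frac{NnL\log(NL)}{s}}+\sqrt{\frac{\log(4/\zeta)}{s}}\right).
\]
The same holds with $\F$ replaced by any set of matrices for which $R$ is invertible and (a)
holds.
\end{theorem}

Since $\|Y\|_F\le\sqrt s\,(\|A\|\Bin+\eta)$, we obtain:

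\begin{corollary}[Growth rates]
With everything except $N,L,s,\varepsilon$ held fixed,
\[
\GE^{\max}=\mathcal O\Big(\sqrt{N\log(L(1+\varepsilon))/s}\Big),\qquad
\GE^{\fg}=\mathcal O\Big(\sqrt{NL\log(NL)/s}\Big).
\]
\end{corollary}

\textbf{Comparison of Theorem~\ref{thm:fgsm} with \eqref{printed}.} When the model constants and
$\varepsilon$ are fixed, the first logarithm in \eqref{printed} is at least of order $L$, by
\eqref{liplower} below. Theorem~\ref{thm:fgsm} then gives \eqref{printed} up to a factor
$\sqrt{\log(NL)}$. The next result, proved in Appendix~\ref{app:lower}, shows that this factor
is needed.

\begin{theorem}[The logarithm is necessary]\label{thm:lower}
For every sufficiently large power of two $L$, there is an instance satisfying (a)--(c), with
\[
n<N\le5L^2,\quad \|A\|=\|y\|=\varepsilon=1,\quad \Bin=\Bout=3,\quad \kappa=\tfrac13,\quad
\rho=\tfrac34,\quad 1\le\alpha<\tfrac43<\beta\le2,
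\]
such that $\sup_{W\in\F}\GE^{\fg}(W)\ge\frac13$ for every sample of size
$s=\frac12L^4(L-2)\log_2L$. On these instances $s\ge cNnL\log(NL)$, and \eqref{printed} tends to
zero as $L\to\infty$ for fixed $\zeta$.
\end{theorem}

\textbf{The route to Theorems~\ref{thm:max} and \ref{thm:fgsm}.} Each theorem follows from one
proposition about the network and the general tools of Appendix~\ref{app:aux}. The proofs are
in Appendix~\ref{app:proofs}.

\begin{proposition}[Lipschitz continuity at a fixed input]\label{prop:lip}
For $W,W'\in\F$ and $y\in\R^m$,
\[
\|h_W(y)-h_{W'}(y)\|\le\rho\sqrt\beta\,\gamma^2r^2L^2\|A\|\,\|y\|\,\|W-W'\| .
\]
\end{proposition}

\textbf{Why does this suffice?} A maximum over a fixed ball preserves Lipschitz constants. We
therefore never need to know where the maximum is attained.

\begin{proposition}[Level sets of the FGSM loss]\label{prop:vc}
For each $t\in\R$, the sets $\{(x,y):\ell_W^{\fg}(x,y)>t\}$, indexed by all $W$ with $R$
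invertible, form a class of VC dimension at most $CNnL\log(NL)$.
\end{proposition}

\textbf{Why does this suffice?} A bounded loss is an integral of the indicators of its level
sets. Continuity in $W$ plays no part, so the jumps of the attack do no harm.

\section{Conclusion and future work}

The worst-case error of ADMM-DAD is controlled by nonexpansiveness, and the FGSM error by a
count of sign patterns. The first bound is logarithmic in depth. The second cannot be, because
the gradient turns an arbitrarily small threshold crossing into a change of constant size in
the loss. In our counterexample $n$ grows with $L$ and $\lambda$ is small. We do not know whether
the factor $\log(NL)$ is needed when $n$ and $\lambda$ are fixed.

\appendix

\section{The network and the constant of \cite{kouni}}\label{app:model}

\textbf{The network.} In \cite{kouni}, layer $k$ outputs the pair
$(v_k,z_k)=(p_k-\mathcal S_\tau(p_k),\mathcal S_\tau(p_k))$. With $M=\rho WR^{-1}W^T$, the next
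preactivation is $p_{k+1}=(I-M)v_k+Mz_k+PA^Ty$, and the output is
$R^{-1}A^Ty+\rho P^T(z_L-v_L)$. Substituting $z_k-v_k=\phi(p_k)$ and
$v_k=\frac12(p_k-\phi(p_k))$ gives \eqref{net}.

\textbf{The constant.} We need $\Lip$ only to compare statements. Put $\nu=1+\sqrt2$, $G=r\nu$,
$D_k=\sum_{i=0}^{k-1}G^i$, $a=\|A\|$, $\bar y=\|Y\|_F$, $\bar\varepsilon=\sqrt s\,\varepsilon$
and $\chi=a\nu\gamma\sqrt\beta$. Its definition reads
\begin{align*}
\Sigma_k&=2\gamma\rho\sqrt\beta\Big(\gamma a\bar yGD_k+
 \textstyle\sum_{j=1}^kG^{k-j+1}(\gamma+4\beta\gamma^2\rho a\bar yD_{j-1})\Big),\\
C_k&=\textstyle\sum_{j=1}^kG^{k-j}(8G\nu\gamma^2\rho\beta aD_{j-1}+\gamma a),\\
H_k&=\gamma a\Big(r(\bar y+\bar\varepsilon)+4r\nu^2\beta\gamma\rho D_{k-1}
 +2\sqrt\beta\,\bar\varepsilon B\kappa^{-2}\chi D_k(\chi\Sigma_kD_{k-1}+BC_k)\Big),\\
\Lip&=2\gamma\rho\sqrt\beta\Big(\nu^2\gamma a(\bar y+\bar\varepsilon)D_L+
 \textstyle\sum_{k=1}^LG^{L-k}H_k\Big).
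\end{align*}
All terms are nonnegative. Keeping only the first term of $H_1$ gives
\begin{equation}\label{liplower}
\Lip\ge2\nu^{L-1}r^L\rho\sqrt\beta\,\gamma^2\|A\|\,(\|Y\|_F+\sqrt s\,\varepsilon).
\end{equation}
If $\beta,\gamma,\rho,a,\varepsilon,B,1/\kappa$ are bounded by absolute constants and
$\bar y=\sqrt s$, then $\Sigma_k\le C^k\sqrt s$ and $H_k\le C^ks$, so
\begin{equation}\label{lipupper}
\Lip\le C^Ls .
\end{equation}

\section{Auxiliary theorems}\label{app:aux}

For a class $\mathcal G$ of $[0,1]$-valued functions and an i.i.d.\ sample $z_1,\dots,z_s$, write
$\operatorname{dev}(\mathcal G)=\sup_{f\in\mathcal G}|\frac1s\sum_if(z_i)-\mathbb Ef|$. Let
$\mathcal N(\mathcal G,t)$ be its covering number at level $t$ in the norm
$\|f\|_s=(\frac1s\sum_if(z_i)^2)^{1/2}$.

\begin{apptheorem}[Rademacher bound and Dudley's inequality
{\cite[Theorem 26.5]{ssbd}, \cite[Theorem 8.1.3]{vershynin}}]\label{dudley}
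With probability at least $1-\zeta$,
\[
\operatorname{dev}(\mathcal G)\le\frac C{\sqrt s}\Big(\int_0^1\sqrt{\log\mathcal N(\mathcal G,t)}\,dt
+\sqrt{\log(4/\zeta)}\Big).
\]
\end{apptheorem}

\begin{apptheorem}[VC inequality {\cite[Theorem 8.3.23]{vershynin}}]\label{vc}
If $\mathcal G$ consists of the indicators of a class of sets of VC dimension at most $d$, where
$d\ge1$, then $\mathbb E\operatorname{dev}(\mathcal G)\le C\sqrt{d/s}$.
\end{apptheorem}

\begin{apptheorem}[McDiarmid's inequality {\cite[Lemma 26.4]{ssbd}}]\label{mcd}
With probability at least $1-\zeta$,
$\operatorname{dev}(\mathcal G)\le\mathbb E\operatorname{dev}(\mathcal G)+\sqrt{\log(2/\zeta)/(2s)}$.
\end{apptheorem}

\begin{apptheorem}[Warren's bound {\cite{warren}, \cite[Corollary 2.1]{gj}}]\label{signs}
A list of $q\ge p$ polynomials of degree at most $D$ in $p$ real variables takes at most
$(8\mathrm eDq/p)^p$ sign vectors in $\{-1,0,1\}^q$.
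\end{apptheorem}

\section{Proofs of the upper bounds -- Sec.~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:lip}}

A unit vector $v\in\ker A$ gives $1/\gamma\le v^TRv\le\rho\beta$, so $r\ge3$. Since
$\rho W^TW\preceq R$, we have $0\preceq\rho WR^{-1}W^T\preceq I$, that is, $\|E\|\le\frac12$.
Hence $p\mapsto\frac12p+E\phi(p)$ is nonexpansive and fixes $0$. With $a=\|A\|\|y\|$ and
$\|P\|\le\gamma\sqrt\beta$, this gives $\|p_k\|\le k\gamma\sqrt\beta\,a$.

Let primes refer to $W'$, and put $\Delta=\|W-W'\|$. From
$R^{-1}-R'^{-1}=R^{-1}(R'-R)R'^{-1}$ we get, in turn,
\[
\|R^{-1}-R'^{-1}\|\le2\rho\sqrt\beta\,\gamma^2\Delta,\qquad
\|P-P'\|\le\gamma r\Delta,\qquad
\|E-E'\|\le\rho\gamma\sqrt\beta\,(r+1)\Delta .
\]
By nonexpansiveness, for $0\le k<L$,
\[
\|p_{k+1}-p'_{k+1}\|-\|p_k-p'_k\|\le\|E-E'\|\|p_k'\|+\|P-P'\|a
\le\gamma a\Delta\big(\tfrac{r^2-1}2k+r\big)\le\tfrac12\gamma a\Delta r^2L .
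\]
So $\|p_L-p_L'\|\le\frac12\gamma a\Delta r^2L^2$, and the output formula in \eqref{net} yields
\[
\|h_W(y)-h_{W'}(y)\|\le\rho\sqrt\beta\,\gamma^2a\Delta\,\big(2+rL+\tfrac12r^2L^2\big).
\]
The last factor is at most $r^2L^2$, because $rL\ge6$.\qed

\subsection{Proof of Theorem~\ref{thm:max}}

Both $\sqrt{\ell^{\max}_W}$ and $\sqrt{\ell^{\max}_{W'}}$ are at most $B$, and they are maxima
over the same ball. Therefore
\[
|\ell^{\max}_W(x,y)-\ell^{\max}_{W'}(x,y)|\le
2B\max_{\|\delta\|\le\varepsilon}\|h_W(y+\delta)-h_{W'}(y+\delta)\| .
\]
By Proposition~\ref{prop:lip}, the map $W\mapsto\ell_W^{\max}/B^2$ is
$2\Lambda/(\sqrt sB)$-Lipschitz into $\|\cdot\|_s$. By comparison of volumes, a $u$-separated
subset of $\F$ has at most $(1+2\sqrt\beta/u)^{Nn}$ points. With
$\theta=2\sqrt\beta\Lambda/(\sqrt s\Bout)$, the class $\mathcal G=\{\ell^{\max}_W/B^2\}$ thus
satisfies $\mathcal N(\mathcal G,t)\le(1+2\theta/t)^{Nn}\le(2(1+\theta)/t)^{Nn}$ for $t\le1$. By
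Jensen's inequality and $\int_0^1\log(2/t)\,dt\le2$,
\[
\int_0^1\sqrt{\log\mathcal N(\mathcal G,t)}\,dt\le\sqrt{2Nn\log(\mathrm e(1+\theta))}.
\]
Theorem~\ref{dudley} gives the bound. Finally, $\Lambda\le\Lip$ follows from \eqref{liplower},
since $r^2\le r^L$ and $L^2\le2\nu^{L-1}$ for $L\ge2$.\qed

\subsection{Proof of Proposition~\ref{prop:vc}}

Say that a function of $W$ has \emph{order} $k$ if it is a polynomial of degree at most $k$ in
the entries of $W$ and $R^{-1}$. By Cramer's rule, multiplying it by $(\det R)^k>0$ gives a
polynomial in $W$ of degree at most $3nk$ with the same sign. The entries of $P$ and $E$ have
order $3$. So if the pieces containing the coordinates of $p_1,\dots,p_{k-1}$ are prescribed,
then \eqref{net} expresses $p_k$ as an affine function of the input, with coefficients of order
$3k$. Likewise, once all $L$ layers are prescribed, $h_W$ is affine with coefficients of order
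$3L+2$, and its linear part is $J$ by (b).

Suppose that $d\ge n$ points $(x,y)$ are shattered. We partition the set of parameters in
$2L+2$ rounds. Each round splits every current cell according to some signs, taken at all $d$
points.
\begin{enumerate}
\item \emph{Clean pass ($L$ rounds).} For $k=1,\dots,L$, split by the signs of the coordinates
of $p_k\pm\tau$. The earlier rounds have fixed the earlier pieces, so these functions have
order $O(L)$ on the cell being split.
\item \emph{Normalization (one round).} On each cell, $g$ and $Q=\|g\|^2$ now have order $O(L)$.
Split by the sign of $Q$. Where $Q=0$, redefine $Q=1$. The attacked input is then
$y+\varepsilon g/\sqrt Q$ on every cell.
\item \emph{Attacked pass and loss ($L+1$ rounds).} Go through the layers again with the attacked
input. At layer $k$, each coordinate of $\sqrt Q\,(p_k\pm\tau)$ has the form $u+v\sqrt Q$ with
$u,v$ of order $O(L)$. Its sign is determined by the signs of $u$, $v$ and $u^2-v^2Q$, so we split
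by these. After layer $L$, the function $Q\cdot(\ell_W^{\fg}-t)$ has the same form, and we split
once more in the same way.
\end{enumerate}
Each split uses at most $6Nd$ polynomials of degree $O(nL)$ in $Nn$ variables. By
Theorem~\ref{signs}, it produces at most $(CLd)^{Nn}$ parts. All matrices in a final cell label
the $d$ points identically. Hence
\[
2^d\le(CLd)^{Nn(2L+2)} .
\]
For $a,b>0$, the inequality $d\le a\log(bd)$ implies $d\le2a\log(2ab)$, because
$\log(bd)\le\log(2ab)+d/(2a)$. Since $n\le N$, we conclude that $d\le CNnL\log(NL)$.\qed

\subsection{Proof of Theorem~\ref{thm:fgsm}}

By (a), $\ell_W^{\fg}=\int_0^{B^2}\one\{\ell^{\fg}_W>t\}\,dt$. Proposition~\ref{prop:vc} and
Theorem~\ref{vc} give
\[
\mathbb E\sup_W\GE^{\fg}(W)\le\int_0^{B^2}\mathbb E\operatorname{dev}
\big(\{\one\{\ell_W^{\fg}>t\}\}_W\big)\,dt\le CB^2\sqrt{NnL\log(NL)/s}.
\]
Now apply Theorem~\ref{mcd} to the class $\{\ell^{\fg}_W/B^2\}$.\qed

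\section{The counterexample: proof of Theorem~\ref{thm:lower}}\label{app:lower}

We store many labels in a feedforward network and run that network inside \eqref{net}. Each
label then decides whether one coordinate crosses the threshold, and the attack detects the
crossing.

\subsection{Storing the labels}

Let $q=L^2$, $T=(L-2)\log_2L$ and $\xi_t=2^{t-T}$. Write $\mathbf e_i$ for the standard basis of
$\R^q$. To the $d=q^2T$ indices $\iota=(i,j,t)\in\{1,\dots,q\}^2\times\{1,\dots,T\}$ assign the
distinct unit vectors
\[
y_\iota=\tfrac12\Big(\xi_t\mathbf e_i,\ \mathbf e_j,\ 1,\ \sqrt{2-\xi_t^2}\Big)\in\Z:=\R^{2q+2}.
\]
Let $\psi(z)=\operatorname{dist}(z,2\mathbb Z)$, so that $\psi(k\psi(z))=\psi(kz)$ for integers
$k$. On $[0,1]$, the $t$-th iterate of the tent map $z\mapsto\psi(2z)$ is $\psi(2^tz)$. The tent
map sends both $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. So for each labeling
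$\sigma\in\{0,1\}^d$ there is $\Theta\in[0,1]^{q\times q}$ such that
$\psi(2^t\Theta_{ji})-\frac12$ has sign $2\sigma_\iota-1$ for all $\iota$.

Put $a=\xi_t\Theta\mathbf e_i$, $u_1=(a,\,a-\mathbf e_j)$ and $z_2=a_j$. Define
\[
u_l=(z_l-k/L)_{k=0}^{L-1},\quad z_{l+1}=\psi(Lz_l)\quad(2\le l<L),\qquad u_L=z_L-\tfrac12 .
\]
All entries lie in $[-1,1]$. Since $L^{L-2}=2^T$, we have $u_L=\psi(2^t\Theta_{ji})-\frac12$.
Note that $z_2=\frac12(1+\|a\|_1-\|a-\mathbf e_j\|_1)$. Also, on $[0,1]$, the function
$\psi(Lz)$ is a constant plus a linear combination of the $|z-k/L|$, $0\le k<L$. Hence
\[
u_l=V_l|u_{l-1}|+v_l\qquad(2\le l\le L),
\]
with matrices $V_l$ and vectors $v_l$ that do not depend on $\sigma$ or $\iota$.

\subsection{Running the network with shared weights}

Let $\X$ be the direct sum of $L$ blocks, the $l$-th having the dimension of $u_l$. For small
$\mu\in(0,1)$, let $E$ be the symmetric matrix on $\X$ whose only nonzero blocks are
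$E_{l,l-1}=\mu V_l$ and their transposes. Consider, with threshold $\tau=1$,
\begin{equation}\label{rec}
p_0=0,\qquad p_{k+1}=\tfrac12p_k+E\phi(p_k)+b .
\end{equation}
Superscripts denote blocks, and $b'=(b^{(2)},\dots,b^{(L)})$. By induction on $k$, the block
$p_k^{(l)}$ does not depend on $b^{(1)}$ when $k<l$. Therefore
\[
p_l^{(l)}=\mu V_l\,\phi\big(p_{l-1}^{(l-1)}\big)+F_l(b')\qquad(2\le l\le L)
\]
for some maps $F_l$. Unrolling \eqref{rec} gives
$p_k=(2-2^{1-k})b+\sum_{j<k}2^{j+1-k}E\phi(p_j)$, and $p_j$ is $j$-Lipschitz in $b$ once
$\|E\|\le\frac12$. So $F_l(b')$ differs from $(2-2^{1-l})b^{(l)}$ by a map whose Lipschitz
constant tends to $0$ with $\mu$. By Banach's fixed point theorem, $(F_2,\dots,F_L)$ is
surjective for small $\mu$.

Choose $b'$ with $F_l(b')=\one+\mu V_l\one+\mu^lv_l$, where $\one$ is the all-ones vector, and
take $b^{(1)}=\one+\mu u_1$. Since $\phi(1+z)=|z|-1$ for $|z|\le1$, induction on $l$ gives
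$p_l^{(l)}=\one+\mu^lu_l$. The vector $b'$ does not depend on $\iota$, the vector $u_1$ is linear
in $y_\iota$, and $y_\iota$ has a constant coordinate. So there is a linear map
$\Gamma_\sigma:\Z\to\X$ such that, for every $\iota$, the choice $b=\Gamma_\sigma y_\iota$ gives
\begin{equation}\label{bit}
p_L^{(L)}>1\ \text{ if }\sigma_\iota=1,\qquad 0<p_L^{(L)}<1\ \text{ if }\sigma_\iota=0 .
\end{equation}

\subsection{The instance and its assumptions}

Let $\R^m=\X\oplus\Z$, so that $m=5L^2-2L+3$. Take $n=m+1$, $N=m+2$ and $A=[I_m\,|\,0]$. Let $w$
be the basis vector of the last block of $\X$. Let $f$ be the basis vector of the constant
coordinate of $\Z$, so $\langle f,y_\iota\rangle=\frac12$. Fix the noise $e=f+w$ and put
$x_\iota=A^T(y_\iota-e)$. Then $y_\iota=Ax_\iota+e$ and $\|x_\iota\|\le3$. Let $\mathcal D$ be
uniform on these $d$ pairs, and let $\varepsilon=1$.

Replacing $(W,\rho,\tau)$ by $(\sqrt\rho\,W,1,\sqrt\rho\,\tau)$ changes neither $h_W$ nor $J$. We
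may therefore work with $\rho=1$ and the class $\|W^TW-I\|\le\omega$, where $0<\omega\le\frac14$.
For $\rho=\frac34$, this corresponds to $\alpha=\frac43(1-\omega)$ and $\beta=\frac43(1+\omega)$.

Let $h_W^k$ be the decoder of depth $k$, let $J^k$ be its Jacobian, and put $c_k=1-2^{-k-1}$. If
$\tau=0$ and $W^TW=I$, then $\phi$ is the identity and \eqref{net} gives
$p_k=(1-2^{-k})WA^Ty$ and $h_W^k(y)=c_kA^Ty$. Thus, as $(\omega,\tau)\to0$,
\begin{equation}\label{limit}
h_W^k(y)\to c_kA^Ty,\qquad J^ky-h_W^k(y)\to0,
\end{equation}
uniformly over the class, $1\le k\le L$ and $\|y\|\le2$. The first limit follows from
continuity and compactness. The second follows by comparing \eqref{net} with \eqref{jac} and
using $|\phi(z)-\phi'(z)z|\le2\tau$. Consequently, at depth $k$,
\[
\|2g\|\ge2\big\langle J^ky_\iota,\,h^k_W(y_\iota)-x_\iota\big\rangle
\longrightarrow2c_k\big(c_k-\tfrac12\big)\ge\tfrac38 .
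\]
We fix $\omega$ so small that, for all small $\tau$, (a) holds with $\Bout=3$ and (c) holds with
$\kappa=\frac13$.

\subsection{Reading the labels with the attack}

Extend $E$ and $\Gamma_\sigma$ by zero to $\R^m$, and set
\[
W_0=(\tfrac12I+E)^{1/2}(\tfrac12I-E)^{-1/2},\quad P_0=(\tfrac14I-E^2)^{1/2},\quad
K=P_0^{-1}\Gamma_\sigma,\quad U=\exp\big(\tau(K-K^T)\big).
\]
Let $W_\sigma\in\R^{N\times n}$ be block diagonal with blocks $W_0U$ and $(1,0)^T$. The matrix
$U$ is orthogonal and $W_0\to I$ as $\mu\to0$, so $W_\sigma$ lies in the class for small $\mu$.
The coordinates of the second block stay zero in \eqref{net}, and we omit them. Then
$R^{-1}=U^T(\frac12I-E)U$ and $P=P_0U$, and the matrix $E$ of \eqref{net} is the one we
constructed.

The recursion splits over $\X$ and $\Z$. As $\tau\to0$ with $\mu$ fixed, its input is
\[
Py_\iota=\tfrac12y_\iota+\tau\,\Gamma_\sigma y_\iota+O(\tau^2).
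\]
On $\X$, dividing by $\tau$ gives \eqref{rec} with $b\to\Gamma_\sigma y_\iota$. The inequalities
\eqref{bit} are strict, so $\Phi_Lw=(2\sigma_\iota-1)w$ for small $\tau$. On $\Z$ we have
$p_L\to(1-2^{-L})y_\iota$, so $\Phi_Lf=f$ for small $\tau$.

Write $o(1)$ for errors that vanish, uniformly in $\sigma$ and $\iota$, when $\tau\to0$, then
$\mu\to0$, then $L\to\infty$. For each $L$ there are finitely many $\sigma$ and $\iota$. In the
first two limits $R^{-1},P\to\frac12I$ and $E\to0$. So \eqref{jac} gives
$\dot p_L\to(1-2^{-L})I$, whatever the sign matrices $\Phi_k$ are, and
$J=\frac12(I+\Phi_L)+o(1)$. Since $W_\sigma^TW_\sigma\to I$, \eqref{limit} gives
$h_{W_\sigma}(y)=y+o(1)$ for $\|y\|\le2$. Hence $g=J^Te+o(1)=f+\sigma_\iota w+o(1)$, and
\[
\ell^{\fg}_{W_\sigma}(x_\iota,y_\iota)
=\Big\|f+w+\frac{f+\sigma_\iota w}{\|f+\sigma_\iota w\|}\Big\|^2+o(1)
=5+(2\sqrt2-2)\,\sigma_\iota+o(1).
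\]

Given a sample of size $s=d/2$, let $\sigma$ be $0$ on the sampled points and $1$ elsewhere. The
training error of $W_\sigma$ is $5+o(1)$, and its true error is at least $4+\sqrt2-o(1)$. For
large $L$ and suitably small $\mu$ and $\tau$, the gap exceeds $\frac13$.

Finally, $Nn\le25L^4$ and $s=\frac12L^4(L-2)\log_2L$ give $s\ge cNnL\log(NL)$. With
$\rho=\frac34$ and $1\le\alpha<\frac43$, the value $\gamma=\rho/(\alpha-\rho)$ of \cite{kouni}
satisfies $1/(\rho\alpha)\le\gamma\le3$. So it is admissible and \eqref{lipupper} applies. For
fixed $\zeta$, the expression \eqref{printed} is therefore
$\mathcal O\big(\sqrt{Nn(L+\log s)/s}\big)=\mathcal O\big(1/\sqrt{\log L}\big)$, which tends to
zero.\qed

\end{document}
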